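\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathfrak F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hv}{\mathcal H}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Po}{\Psi^{\mathrm{or}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Size Control Without Loss of Power Under Autoregressive Errors of Order $o(n)$, with an Application to Trend Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P\"otscher and Preinerstorfer (2019) proved that standard autocorrelation robust trend tests have size one once the errors may be any stationary AR(2) process. We construct, for every design matrix, a Wald-type test that holds its level over all stationary Gaussian autoregressions of order $p=o(n)$, with no further restriction on the roots. Asymptotically it has the power of the least squares test with known covariance matrix. For polynomial trends we then classify the ARMA models in which valid and powerful tests exist. The order $o(n)$ cannot be increased. If the AR and MA orders both exceed the true ones by one, every valid test for the slope loses power. If both exceed them by two, no valid test has maximin power above its level.
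\end{abstract}

\section{Introduction}

Autocorrelation robust tests are usually justified by limit theorems in which the error process is held fixed. Their size can be very different from what these theorems suggest. Preinerstorfer and P\"otscher (2016) showed that the usual tests for a mean have size one under AR(1) errors. P\"otscher and Preinerstorfer (2018) gave conditions on the design under which a larger critical value restores the level. P\"otscher and Preinerstorfer (2019), henceforth PP19, showed that these conditions are often necessary and that they fail for polynomial and cyclical trends. For such regressors the conventional tests, and those of Vogelsang (1998) and Bunzel and Vogelsang (2005), have size one for every critical value. It suffices that the error model contains the AR(2) processes or, for some tests, a slightly larger set of ARMA(2,2) processes.

These results concern a class of test statistics. They leave open whether the statistics or the testing problem is at fault. In particular, they do not say how large an error model can be if some test is to be both valid and powerful.

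The positive results known to us cover small models. Dufour (1990) and Dufour and Neifar (2004) obtain exact, conservative tests for AR(1) and AR(2) errors by projection. The trend procedures of Canjels and Watson (1997), Harvey et al.\ (2007), Perron and Yabu (2009), and Elliott (2020) are designed for a single root at or near one. The uniform limit theory in Mikusheva (2007) and Holberg and Ditlevsen (2023) fixes the order and restricts the configuration of the roots. Berk (1974) lets the order grow subject to $p^3/n\to0$, but fixes the process. Without restrictions the long-run variance cannot be estimated uniformly (P\"otscher (2002)), and M\"uller (2014) and Dou (2024) accordingly impose a known bound on the local shape of the spectrum.

Our first result is that no such bound is needed for autoregressions of any order $p=o(n)$. For every design we construct a statistic whose smallest size-controlling critical value over the whole AR($p$) model converges to the usual chi-square quantile. Any number of roots may approach the unit circle, at any frequencies and at any rates. Under every continuous positive spectral density the test asymptotically has the power of the least squares test with known covariance matrix. The same test is valid for moving averages of order $o(n)$.

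Our second result shows where this stops, for \emph{all} tests. Consider the slope of a linear trend, require validity over the ARMA($p_n,q_n$) model, and evaluate maximin power at white noise. Then:
\begin{center}
\begin{tabular}{ll}
the known-covariance power is attainable & iff $\min(p_n,q_n)=0$ and $p_n+q_n=o(n)$;\\
the detection rate $n^{-3/2}$ is attainable & iff $\min(p_n,q_n)\le1$, $p_n=o(n)$, and $q_n=O(n)$;\\
maximin power equals the level & if $\min(p_n,q_n)\ge2$.
\end{tabular}
\end{center}
For fixed orders the same three regimes occur at every invertible ARMA process, according to the number of superfluous AR--MA pairs. Thus the failure found in PP19 can be repaired under AR(2) errors, and indeed under AR($o(n)$) errors, but not under ARMA(2,2) errors. We also give one trend test that is valid over the whole AR($o(n)$) model and efficient under both stationary and integrated errors.

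The construction rests on a diagnostic for the residual periodogram. It checks that the Fourier amplitudes are not too uneven in windows of increasing width and distance from a given frequency. We show that an autoregression which passes the check with nonvanishing probability cannot hide a narrow spectral peak at that frequency. The analytic tools are classical: a minimum modulus argument of Cartan's type (cf.\ Levin (1964), Chapter I) and the formula of Edelman and Kostlan (1995) for the expected number of zeros. The negative results use the approximation idea of Bahadur and Savage (1956) and Dufour (1997). That an AR(2) component can imitate a trend of any degree is taken from Lemmata 3.8 and B.1 of PP19.

Section \ref{frame} describes the model and the statistic. Section \ref{size} contains the result for general designs. Section \ref{power} bounds the power of arbitrary trend tests, and Section \ref{trend} gives the classification and the test for integrated errors. The proofs are collected in the appendices.

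\section{Framework}\label{frame}

\subsection{The model and basic notation}

Let $\mathbf Y=X\beta+\U$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$. The number $k$ is fixed, while $X$ may depend on $n$ in any way. With $\iota$ the imaginary unit, put $e(\lambda)=(e^{\iota\lambda},\ldots,e^{\iota n\lambda})'$. We assume $\U\sim N(0,\Sigma(f))$, where
\[
\Sigma(f)=\frac1{2\pi}\int_{-\pi}^{\pi}e(\lambda)e(\lambda)^*f(\lambda)\,d\lambda
\]
for an even spectral density $f$. Thus $\Sigma(1)$ is the identity matrix. The law of $\mathbf Y$ is $P_{\beta,f}$. Frequencies are taken modulo $2\pi$, and $|\lambda|$ is the distance of $\lambda$ to $2\pi\mathbb Z$.

Let $\F(p,q)$ be the set of ratios $g/h$ of cosine polynomials with $\deg g\le q$, $\deg h\le p$, $g\ge0$, $g\not\equiv0$, and $h>0$. By the Fej\'er--Riesz theorem this is the set of all stationary ARMA($p,q$) spectral densities. It is empty if an order is negative. A spectral density $f_*$ is called \emph{regular} if it is continuous, positive, and does not depend on $n$.

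We test $R\beta=r$ against $R\beta\ne r$, where $R$ is $\nu\times k$ of rank $\nu$. A test is a measurable map $\varphi:\mathbb R^n\to[0,1]$. Its size over a set $\F$ is the supremum of $E_{\beta,f}\varphi$ over $R\beta=r$ and $f\in\F$. Fix $\alpha\in(0,1)$. Given $\F$ and a statistic $T\ge0$, let $C_n(\alpha)$ be the smallest $t\in[0,\infty]$ for which $\{T>t\}$ has size at most $\alpha$. The test $\{T>C_n(\alpha)\}$ then has level $\alpha$ at every sample size.

We write $\Pi$ for the orthogonal projection onto $\operatorname{span}(X)$, $Q$ for the complementary projection, and $\hat\beta$ for the least squares estimator. The Loewner order is denoted by $\succeq$.

\subsection{The test statistic}\label{stat}

Choose integers $N=N_n$ with $N\to\infty$ and $N/n\to0$. This is the largest order against which the test protects. Set $L=(n/N)^{1/4}$ and $m=\lceil L^3\rceil$. For $j$ modulo $n$ let $\lambda_j=2\pi j/n$, let $\Delta_j$ be the cell $\{|\lambda-\lambda_j|\le\pi/n\}$, and put
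\[
I_j=n^{-1}|e(\lambda_j)^*Qy|^2,\qquad \ell_j=n^{-1}\max_{\lambda\in\Delta_j}\|\Pi e(\lambda)\|^2 .
\]
Call $j$ \emph{heavy} if $\ell_j>1/8$, and let $\Hv$ be the union of the heavy cells. At these frequencies the regressors can absorb a spectral peak. With $\sup\emptyset=0$, define
\[
B=\sum_j\ell_jI_j+\sup\left\{\frac{|e(\lambda)^*Qy|^2}{\|Qe(\lambda)\|^2}:\lambda\in\Hv,\ Qe(\lambda)\ne0\right\}.
\]
For integers $l$ with $|l|^3\le\pi N$ we use windows with centres $\omega_{jl}=\lambda_j+l^3/N$ and widths $b_l=(1+|l|)^2/N$:
\[
K_{jl}(\lambda)=\frac1{b_l}\Big(1+\frac{|\lambda-\omega_{jl}|}{b_l}\Big)^{-2},\qquad a_{jl}(i)=\frac{K_{jl}(\lambda_i)}{\sum_{i'}K_{jl}(\lambda_{i'})}.
\]
Let $S_{jl}=\sum_ia_{jl}(i)I_i$ and $A_{jl}=\sum_ia_{jl}(i)I_i^{1/2}$. The diagnostic at frequency $\lambda_j$ is the event
\[
\G_j=\{0<S_{jl}+B/L\le2A_{jl}^2\text{ for all }l\}.
\]
Apart from the term $B/L$, it asks that the coefficient of variation of the Fourier amplitudes be at most one in each window. Let $\G$ be the event that $\G_j$ holds for all heavy $j$.

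We estimate the spectral density by
\[
\hat f_j=\frac1{2m+1}\sum_{|i|\le m}I_{j+i},\qquad\tilde f_j=\max(\hat f_j,S_{j0}/2).
\]
With $D=R(X'X)^{-1}X'$, the covariance matrix of $R\hat\beta$ is $\Omega(f)=\sum_j\Gamma_j(f)$, where
\[
\Gamma_j(f)=\frac1{2\pi}\operatorname{Re}\int_{\Delta_j}De(\lambda)e(\lambda)^*D'f(\lambda)\,d\lambda .
\]
Its estimator is
\begin{equation}\label{omega}
\hat\Omega=\sum_j\Big(\mathbf 1_{\G_j}\tilde f_j\Gamma_j(1)+\mathbf 1_{\G_j^c}L\ell_jI_jDD'\Big).
\end{equation}
Finally, $T=(R\hat\beta-r)'\hat\Omega^{-1}(R\hat\beta-r)$ if $\G$ holds and $\hat\Omega$ is nonsingular, and $T=0$ otherwise.

\section{Results on size and power for general designs}\label{size}

Put $\F_n=\F(N,0)\cup\F(0,N)$. The next theorem holds for every sequence of design and restriction matrices, and hence uniformly over them.

\begin{theorem}\label{main}
\begin{enumerate}
\item For every $\eps\in(0,1)$,
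\[
\sup_\beta\sup_{f\in\F_n}P_{\beta,f}\big(\G\text{ holds and }\hat\Omega\not\succeq(1-\eps)\Omega(f)\big)\to0 .
\]
\item Under a regular $f_*$, the probability of $\G$ tends to one, and $\Omega(f_*)^{-1/2}\hat\Omega\,\Omega(f_*)^{-1/2}$ tends to the identity matrix in probability.
\item For every $t>0$ the size of $\{T>t\}$ over $\F_n$ converges to $\Pr(\chi^2_\nu>t)$. Hence $C_n(\alpha)$ converges to the quantile $\chi^2_{\nu,1-\alpha}$. Moreover, if $f_*$ is regular and $T^{\mathrm{or}}=(R\hat\beta-r)'\Omega(f_*)^{-1}(R\hat\beta-r)$, then
\[
\sup_\beta\big|P_{\beta,f_*}(T>C_n(\alpha))-P_{\beta,f_*}(T^{\mathrm{or}}>\chi^2_{\nu,1-\alpha})\big|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\emph{(Relation to the size one results)} The theorem covers the designs with polynomial or cyclical trends and arbitrary further regressors considered in Section 5 of PP19. There is no conflict with that paper. Its covariance estimators are finite almost everywhere, whereas setting $T=0$ outside $\G$ amounts to reporting an infinite standard error. Part 2 of Theorem \ref{finite} shows that every valid trend test must sometimes accept arbitrarily large trends in this way.
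\end{remark}

\begin{remark}
\emph{(Scope)} The benchmark in Part 3 is the test based on ordinary least squares. For polynomial trends this test is asymptotically maximin, see Theorem \ref{asy}. The constants in Section \ref{stat} were chosen to simplify the proofs, and we make no claim about power in small samples, where $C_n(\alpha)$ may be infinite.
\end{remark}

\section{Results concerning the power of arbitrary tests}\label{power}

The following assumption is maintained in this section and the next.

\begin{assumption}\label{poly}
The $t$-th row of $X$ is $(1,t,\ldots,t^d)$ for a fixed $d\ge0$. The null hypothesis is that the coefficient of $t^d$ vanishes.
\end{assumption}

Let $w$ be a unit vector in $\operatorname{span}(X)$ orthogonal to the first $d$ columns of $X$. Then $|w'X\beta|$ is the modulus of the tested coefficient times a factor of exact order $n^{d+1/2}$. Put $\kappa=1$ if $d=0$, and $\kappa=2$ if $d\ge1$.

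\begin{definition}
For regular $f_*$ and $\delta>0$, the maximin power in the ARMA($p,q$) model is
\[
\Psi_n(\delta)=\sup_\varphi\ \inf\big\{E_{\beta,f_*}\varphi:|w'X\beta|\ge\delta f_*(0)^{1/2}\big\},
\]
where $\varphi$ ranges over all tests of size at most $\alpha$ over $\F(p,q)$. We also set $\Po(\delta)=\Pr((\zeta+\delta)^2>\chi^2_{1,1-\alpha})$, where $\zeta$ is standard normal.
\end{definition}

The constant test shows that $\Psi_n\ge\alpha$. No invariance is required of $\varphi$, and it may depend on $f_*$ and $\delta$. The first two bounds hold at every sample size.

\begin{theorem}\label{finite}
Let $f_*$ be regular.
\begin{enumerate}
\item If $f_*\in\F(p-\kappa,q-\kappa)$, then $\Psi_n(\delta)=\alpha$ for every $\delta$.
\item If $f_*\in\F(p-p',q)$ with $\kappa\le p'\le n$, then $\Psi_n(\delta)\le1-\exp(-C(n/p')^{2\kappa})$ for every $\delta$. Here $C$ depends only on $d$, $\alpha$, and $\max f_*/\min f_*$.
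\end{enumerate}
\end{theorem}

In the next result the orders $p_n$ and $q_n$ may vary with $n$. It also holds along subsequences.

\begin{theorem}\label{asy}
Let $f_*\in\F(p_*,q_*)$ be regular, let $p_n\ge p_*$ and $q_n\ge q_*$, and let $\delta>0$.
\begin{enumerate}
\item We have $\limsup\Psi_n(\delta)\le\Po(\delta)$.
\item The inequality is strict if $p_n>p_*$ and $q_n>q_*$ for all $n$, or if $\liminf(p_n+q_n)/n>0$.
\item If $q_n/n\to\infty$, then $\Psi_n(\delta)\to\alpha$.
\end{enumerate}
\end{theorem}

[The proof of Part 1 uses only that $f_*$ is regular and that the tests have level $\alpha$ at $f_*$. Thus $\Po$ is also the bound when $f_*$ is known.]

\section{Consequences for testing hypotheses on polynomial trends}\label{trend}

\subsection{The ARMA models in which a trend can be tested}

We say that \emph{efficient testing} is possible at $f_*$ if $\Psi_n(\delta)\to\Po(\delta)$ for every $\delta>0$. We say that the \emph{standard rate} is attainable at $f_*$ if $\lim_{\delta\to\infty}\liminf_n\Psi_n(\delta)=1$. The latter means that valid tests can detect coefficients of order $n^{-d-1/2}$.

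\begin{theorem}\label{growing}
Let $f_*$ be constant, and let $p_n,q_n$ be arbitrary orders.
\begin{enumerate}
\item Efficient testing is possible if and only if $\min(p_n,q_n)=0$ eventually and $p_n+q_n=o(n)$.
\item The standard rate is attainable if and only if $\min(p_n,q_n)<\kappa$ eventually, $p_n=o(n)$, and $q_n=O(n)$.
\end{enumerate}
\end{theorem}

The tests used for sufficiency do not depend on $f_*$, and their power guarantees hold at every regular $f_*$. For fixed orders we can classify all regular points of the model.

\begin{theorem}\label{fixed}
Fix $p$, $q$, and a regular $f_*\in\F(p,q)$. Let $u$ be the largest integer with $f_*\in\F(p-u,q-u)$.
\begin{enumerate}
\item If $u=0$, efficient testing is possible at $f_*$.
\item If $u=1$ and $d\ge1$, the standard rate is attainable, but $\limsup\Psi_n(\delta)<\Po(\delta)$ for every $\delta>0$.
\item If $u\ge\kappa$, then $\Psi_n(\delta)=\alpha$ for all $n$ and $\delta$.
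\end{enumerate}
\end{theorem}

Thus the number of parameters is a poor guide to the cost of robustness. At white noise, $n/\log n$ superfluous autoregressive coefficients cost no power asymptotically, while the four coefficients of an ARMA(2,2) model reduce maximin power to $\alpha$. We do not determine the limit of $\Psi_n(\delta)$ in Part 2.

\subsection{A test that is efficient for stationary and for integrated errors}

For polynomial trends only the diagnostic at frequency zero is needed. Let
\[
T_0=\mathbf 1_{\G_0}(w'y)^2/\tilde f_0 .
\]
If $d\ge1$, the $n-1$ first differences $\nabla y$ follow a trend model of degree $d-1$. Let $w_\nabla$ and $T_1$ be the vector $w$ and the statistic $T_0$ for that model, with the same $N$. Put $T_{\max}=\max(T_0,T_1)$. Taking the maximum requires no asymptotic correction of the critical value.

\begin{theorem}\label{both}
Let $d\ge1$. For every $t>0$ the size of $\{T_{\max}>t\}$ over $\F_n$ converges to $\Pr(\chi^2_1>t)$. The test $\{T_{\max}>C_n(\alpha)\}$ also has level $\alpha$ when $\nabla\U$ is stationary Gaussian with spectral density in $\F(N-1,0)$. For every regular $f_*$ and $\delta>0$, its power is at least $\Po(\delta)-o(1)$, uniformly over each of the following sets of alternatives:
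\begin{enumerate}
\item $\U$ has spectral density $f_*$ and $|w'X\beta|\ge\delta f_*(0)^{1/2}$;
\item $\nabla\U$ has spectral density $f_*$ and $|w_\nabla'\nabla X\beta|\ge\delta f_*(0)^{1/2}$.
\end{enumerate}
\end{theorem}

In the second case $\Po$ is the bound for tests that know $f_*$ and are invariant to the intercept. This follows by applying the comment after Theorem \ref{asy} to the differences.

\appendix

\section{Appendix: Proofs and auxiliary results for Section \ref{size}}\label{AppA}

In the appendices $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$ and on objects that have been fixed, and $a\asymp b$ means $ca\le b\le Ca$. In Appendices \ref{AppA} and \ref{AppC}, $n$ is taken sufficiently large. The events and variance estimators of Section \ref{stat} depend on $y$ only through $Qy$. When studying size we may therefore take $y=\U$ and $r=0$, and we may multiply $f$ by a constant. Claims that are uniform in $f$ are proved by extracting subsequences from an arbitrary sequence $f_n$.

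We use four elementary facts. First, a nonnegative quadratic form $Z$ in a centred Gaussian vector satisfies
\begin{equation}\label{small}
\Pr(Z<t\,EZ)\le2\sqrt t\qquad(t>0).
\end{equation}
[If $EZ>0$, write $Z/EZ=\sum\theta_i\zeta_i^2$ with $\sum\theta_i=1$. The probability is at most $e\prod(1+2\theta_i/t)^{-1/2}\le e\sqrt{t/2}$.] Second, Bessel's inequality gives, for bounded real $g$ and any vector $v$,
\begin{equation}\label{bessel}
\|\Sigma(g)v\|^2\le\frac1{2\pi}\int|e(\lambda)^*v|^2g(\lambda)^2d\lambda .
\end{equation}
Third, let $F_i(\lambda)=|e(\lambda_i)^*e(\lambda)|^2/n^2$. Then $nF_i/2\pi$ is a probability density, $\sum_iF_i=1$, $F_i\ge4/\pi^2$ on $\Delta_i$, and $F_i(\lambda)\le C(1+n|\lambda-\lambda_i|)^{-2}$. Fourth, $\max_lb_l\to0$, and
\begin{equation}\label{weights}
a_{jl}(i)\asymp\frac{K_{jl}(\lambda_i)}n,\qquad a_{jl}(i)\le\frac C{nb_l}=\frac{C}{L^4(1+|l|)^2},\qquad a_{j0}(i)\le C(1+|l|)^4a_{jl}(i).
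\end{equation}

\subsection{Removing the design}

The set $\Hv$ is symmetric. Write $\U=\U^\circ+\U^{\Hv}$ with independent summands having spectral densities $f^\circ=f\mathbf 1_{\Hv^c}$ and $f\mathbf 1_{\Hv}$. Put
\[
\xi=Q\U-\U^\circ=Q\U^{\Hv}-\Pi\U^\circ .
\]
A superscript $\circ$ on a statistic means that the residual vector $Qy$ is replaced by $\U^\circ$.

\begin{lemma}\label{design}
(i) $\sum_j\ell_j\le8k$, so there are at most $64k$ heavy cells.
(ii) If $j$ is not heavy, then $EI_j\ge\frac n{8\pi}\int_{\Delta_j}f$.
(iii) $EB^{1/2}\le C(\sup f)^{1/2}$.
(iv) $\Pr(\|\xi\|^2>LB)\to0$ uniformly over all spectral densities.
\end{lemma}

\noindent\textbf{Proof:} The nonnegative trigonometric polynomial $\phi=\|\Pi e(\cdot)\|^2/n$ has degree less than $n$ and integral $2\pi k/n$. Sum the bounds $\ell_j\le\frac n{2\pi}\int_{\Delta_j}\phi+\int_{\Delta_j}|\phi'|$ and use Bernstein's inequality $\int|\phi'|\le n\int\phi$. This gives (i). Part (ii) holds because $|e(\lambda_j)^*Qe(\lambda)|\ge n(2/\pi-\ell_j)\ge n/2$ on $\Delta_j$.

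The vector $Qe(\lambda)$ vanishes at no more than $k$ frequencies, because any $k+1$ distinct vectors $e(\lambda)$ are linearly independent. Hence the curve $\gamma(\lambda)=Qe(\lambda)/\|Qe(\lambda)\|$, $\lambda\in\Hv$, consists of at most $C$ smooth arcs. We claim that its length is at most $C$. For independent standard normal vectors $\zeta_1,\zeta_2$ put
\[
Z(z)=n^{-1/2}\sum_{t=1}^n\big((Q\zeta_1)_t\cos tz+(Q\zeta_2)_t\sin tz\big).
\]
For a smooth nonvanishing curve $v$ in Euclidean space and a standard normal vector $\zeta$, the expected number of zeros of $\zeta'v$ is $1/\pi$ times the length of $v/\|v\|$ (Edelman and Kostlan (1995), Theorem 3.1). So it suffices to bound the expected number of zeros of $Z$ in a heavy cell.

By (i), the cell lies within $C/n$ of a frequency $\lambda'$ in a cell that is not heavy. There $\Var Z(\lambda')\ge7/8$, so $E\log|Z(\lambda')|\ge-C$. Also $E|Z(z)|^2\le e^{2n|\operatorname{Im}z|}$ for complex $z$. By the mean value inequality, the expected maximum of $|Z|^2$ on a disc of radius $C/n$ about $\lambda'$ is bounded. Jensen's formula now proves the claim.

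On each arc, bound $\sup|\gamma^*\U|$ by its value at one point plus $\int|\dot\gamma^*\U|$. Together with (i) and $EI_j\le\sup f$, this gives (iii).

For (iv), choose at most $C$ points $\gamma_i$ of the curve such that every point is within $1/2$ of one of them. Then $\|Qe(\lambda)\|^2\le4\sum_i|\gamma_i^*e(\lambda)|^2$ on $\Hv$. Using (ii) for $\Pi\U^\circ$, we obtain $E\|\xi\|^2\le EB_0$, where
\[
B_0=4\sum_i|\gamma_i^*\U|^2+4\sum_j\ell_jI_j\le CB .
\]
If $\|\xi\|^2>LB$, then $\|\xi\|^2>\sqrt L\,EB_0$ or $B_0<CL^{-1/2}EB_0$. Apply Markov's inequality and (\ref{small}). $\blacksquare$

\medskip
Consider the event $\G_j\cap\{\|\xi\|^2\le LB\}$. Since $A_{jl}^2\le S_{jl}$, we have $\|\xi\|^2\le L^2S_{jl}$ for all $l$ on this event. The quantities $S_{jl}^{1/2}$, $A_{jl}$, and $\hat f_j^{1/2}$ are seminorms of the residual vector. They are bounded by $CL^{-2}$, $CL^{-2}$, and $L^{-3/2}$ times its Euclidean norm, respectively. Consequently, on $\G_j$ and outside an event of uniformly vanishing probability,
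\begin{equation}\label{transfer}
S^\circ_{jl}\le3(A^\circ_{jl})^2\ \text{ for all }l,\qquad\tilde f_j\ge S^\circ_{j0}/4,\qquad\big|\hat f_j^{1/2}-(\hat f^\circ_j)^{1/2}\big|^2\le2S^\circ_{j0}/L .
\end{equation}

\subsection{Periodogram averages}

\begin{lemma}\label{lln}
Let $j=j_n$, and let $\eta=\eta_n$ satisfy $m/n=o(\eta)$. Suppose that $f_n\le C$ on $\{|\lambda-\lambda_j|\le\eta\}$ and that
\[
\int_{|\lambda-\lambda_j|>\eta}\frac{f_n(\lambda)}{n|\lambda-\lambda_j|^2}\,d\lambda\to0 .
\]
Compute $\hat f_j$ with an $N(0,\Sigma(f_n))$ vector in place of $Qy$. Then its difference from the mean value of $f_n$ over $\{|\lambda-\lambda_j|\le\lambda_m\}$ tends to zero in $L^1$.
\end{lemma}

\noindent\textbf{Proof:} Split the vector into independent components with spectra inside and outside the $\eta$-neighbourhood of $\{\lambda_j,-\lambda_j\}$. For the outer component $E\hat f_j\to0$, by the bound on $F_i$. Since $\hat f_j^{1/2}$ is a seminorm, it suffices to treat the inner component. Its covariance matrix has bounded norm, so $\Var\hat f_j=O(1/m)$. Its expectation $E\hat f_j$ is the integral of its spectral density against the probability density $\frac n{2\pi(2m+1)}\sum_{|i|\le m}F_{j+i}$. This density is at most $\frac n{2\pi(2m+1)}$ and has mass $O(m^{-1}\log m)$ outside the $2m+1$ cells involved. It is therefore within $o(1)$ in $L^1$ of the uniform density on these cells. $\blacksquare$

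\begin{lemma}\label{regular}
Fix a regular $f_*$. Under $f_*$, both $E|\hat f_j-f_*(\lambda_j)|$ and $E|\tilde f_j-f_*(\lambda_j)|$ tend to zero uniformly in $j$. There are events $\mathcal E_n$ with $\Pr(\mathcal E_n)\to1$ and $\max_j\Pr(\mathcal E_n\setminus\G_j)\le CL^{-4}$.
\end{lemma}

\noindent\textbf{Proof:} First compute $S_{jl}$, $A_{jl}$, and $\hat f_j$ from $\U$ instead of $Q\U$. By (\ref{bessel}), we have $\|\Sigma(f_*)e(\lambda_i)-f_*(\lambda_i)e(\lambda_i)\|^2=o(n)$ uniformly in $i$. Hence, uniformly in $i\notin\{0,n/2\}$, the real and imaginary parts of $e(\lambda_i)^*\U/\sqrt n$ have variances $f_*(\lambda_i)/2+o(1)$ and covariance $o(1)$. It follows that, uniformly in $j$ and $l$,
\[
ES_{jl}=f_*(\omega_{jl})+o(1),\qquad(EA_{jl})^2=\tfrac\pi4f_*(\omega_{jl})+o(1).
\]
Both variances are at most $C\sum_ia_{jl}(i)^2\le CL^{-4}(1+|l|)^{-2}$. For $S_{jl}$ this follows from the formula for the variance of a quadratic form. For $A_{jl}$ it follows from the Gaussian Poincar\'e inequality. Since $\pi/2>1$, Chebyshev's inequality and summation over $l$ show that $\min_l(2A_{jl}^2-S_{jl})\ge c$ and $c\le S_{jl}\le C$ for all $l$, except with probability $CL^{-4}$.

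The event $\mathcal E_n=\{B\le\sqrt L,\ \|\Pi\U\|^2\le L\}$ has probability tending to one by Lemma \ref{design}(iii). On it, passing to $Q\U$ changes all $S_{jl}^{1/2}$ and $A_{jl}$ by $o(1)$. This proves the second claim. The first follows from Lemma \ref{lln}, the moments of $S_{j0}$ just computed, and $E\|\Pi\U\|^2\le C$. $\blacksquare$

\subsection{Local structure of spectra that pass the diagnostic}

The next lemma does not use the growth conditions on $N$.

\begin{lemma}\label{analytic}
Fix $s$ and $K_0$. Let $N\ge1$ and $\omega\in\mathbb R$. Let $\psi_1$ and $\psi_2$ be nonzero, nonnegative trigonometric polynomials of degrees at most $K_0N$ and $s$. Regard them as functions of $x$ through $\lambda=\omega+x/N$, and suppose $\max_{|x|\le1}\psi_2(x)=1$. Then there are $\Lambda>0$ and $x^*\in[-\pi N,\pi N]$ with the following properties.
\begin{enumerate}
\item[(i)] For complex $z$, $|\psi_1(z)|\le\Lambda e^{C(1+|z|)}$ and $|\psi_2(z)|\le C(1+|z|)^{2s}e^{s|\operatorname{Im}z|/N}$.
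\item[(ii)] For all $\rho\ge1$ and $\eta\in(0,1]$, we have
\[
\psi_1(x)/\psi_2(x)\ge\Lambda\exp(|x^*|^{3/4})\,(\eta/2\rho)^{C\rho}
\]
on $[x^*-\rho,x^*+\rho]$, outside at most $C\rho$ intervals of length $\eta$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Let $\bar\psi_2(x)=\max_{|t|\le1}\psi_2(x+t)$. Trigonometric Lagrange interpolation at $2s+1$ equidistant points of $[x-1,x+1]$ gives
\begin{equation}\label{interp}
|\psi_2(x+z)|\le C(1+|z|)^{2s}e^{s|\operatorname{Im}z|/N}\bar\psi_2(x).
\end{equation}
Thus $W(x)=\bar\psi_2(x)\exp(|x|^{3/4})$ satisfies $W(x+t)\le CW(x)\exp(2|t|^{3/4})$ for real $t$. Let $\Lambda$ be the maximum of $\psi_1/W$ on the real line. By periodicity it is attained at some $x^*\in[-\pi N,\pi N]$.

For real $x$ put $\Theta_x(z)=\psi_1(x+z)/(\Lambda W(x))$. Then $|\Theta_x(t)|\le C\exp(2|t|^{3/4})$ for real $t$. The function $e^{\iota K_0z}\Theta_x(z)$ is bounded and analytic in the upper half-plane. The logarithm of its modulus is therefore dominated by the Poisson integral of $C+2|t|^{3/4}$. Using symmetry for the lower half-plane, we get $|\Theta_x(z)|\le e^{C(1+|z|)}$. Taking $x=0$ here and in (\ref{interp}) proves (i).

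Now let $\Theta=\Theta_{x^*}$, so that $\Theta(0)=1$. By Jensen's formula, $\Theta$ has at most $C\rho$ zeros in the disc $|z|<2\rho$. Divide $\Theta$ by the Blaschke product of these zeros for that disc. The quotient has no zeros in the disc. Its modulus is at most $e^{C\rho}$ there and at least one at the origin. By Harnack's inequality its modulus is at least $e^{-2C\rho}$ on $|z|\le\rho$. On this smaller disc, the Blaschke factor of a zero $z_0$ has modulus at least $|z-z_0|/(3\rho)$. Remove an interval of length $\eta$ centred at the real part of each zero. On the rest of $[-\rho,\rho]$ we have $\Theta\ge e^{-2C\rho}(\eta/6\rho)^{C\rho}$. Combining this with (\ref{interp}) at $x^*$ and enlarging $C$ proves (ii). $\blacksquare$

\medskip
Given $j$, write $M_l=ES^\circ_{jl}=\frac n{2\pi}\int\sum_ia_{jl}(i)F_if^\circ$. For $1/n\le\tau\le b_l$ we have the leakage bound
\begin{equation}\label{leak}
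n\sum_{i:|\lambda_i-\lambda|>\tau}a_{jl}(i)F_i(\lambda)\le\frac{CK_{jl}(\lambda)}{n\tau}.
\end{equation}
To see this, let $v=|\lambda-\omega_{jl}|$. If $v\le b_l$ or $|\lambda_i-\omega_{jl}|\ge v/2$, then $na_{jl}(i)\le CK_{jl}(\lambda)$, and the $F_i$ concerned sum to at most $C/(n\tau)$. The other terms have $F_i\le C/(nv)^2$ and contribute at most $C/(nv^2)\le CK_{jl}(\lambda)/(nb_l)$.

From (\ref{leak}) with $\tau=\pi/n$, the lower bound on $F_i$, and (\ref{weights}), we obtain
\begin{equation}\label{M}
M_l\asymp\int K_{jl}f^\circ,\qquad M_l\ge\frac{cM_0}{(1+|l|)^4},\qquad\int_{|\lambda-\lambda_j|>\eps/N}\frac{f^\circ(\lambda)\,d\lambda}{n|\lambda-\lambda_j|^2}\le C(\eps)\frac NnM_0
\end{equation}
for every fixed $\eps>0$. The following proposition is the main step.

\begin{proposition}\label{local}
Let $j=j_n$, and let $f_n=g_n/h_n$ be scaled so that $M_0=1$. Suppose that either
\begin{enumerate}
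\item[(a)] $f_n\in\F(N,s)$ for a fixed $s$, and $\liminf\Pr(\G_j)>0$; or
\item[(b)] $f_n\in\F(0,N)$.
\end{enumerate}
Then, along a subsequence and after multiplying $g_n$ and $h_n$ by a common factor,
\[
g_n(\lambda_j+z/N)\to G(z),\qquad h_n(\lambda_j+z/N)\to H(z)
\]
locally uniformly on $\mathbb C$. Here $H\not\equiv0$, and $G/H$ has no real pole. In case (a), $G$ is a nonzero polynomial of degree at most $2s$. In case (b), $H\equiv1$.
\end{proposition}

\noindent\textbf{Proof:} Note that $\Hv$ has measure $O(N/n)$ in the variable $x=N(\lambda-\lambda_j)$.

In case (b), apply Lemma \ref{analytic} with $\omega=\lambda_j$, $\psi_1=f_n$, and $\psi_2=1$. Part (ii) with $\rho=1$ and a small fixed $\eta$, together with (\ref{M}), gives
\[
1=M_0\ge c\Lambda\exp(|x^*|^{3/4})(2+|x^*|)^{-2}\ge c\Lambda .
\]
Part (i) and Montel's theorem finish this case.

In case (a), normalize $g_n$ as in Lemma \ref{analytic} and apply the lemma with $\psi_1=h_n$ and $\psi_2=g_n$. We claim that $\Lambda$ is bounded. Suppose that $\Lambda\to\infty$ along a subsequence, and fix $\eps\in(0,1)$. Choose $l=l_n$ with $lx^*\ge0$ and $|l|^3\le|x^*|<(|l|+1)^3$. Use (ii) with $\rho=4(1+|l|)^2/\eps$ and $\eta=\eps^2$. The interval in (ii) covers the window $\{|\lambda-\omega_{jl}|\le b_l/\eps\}$. On this window, outside the exceptional intervals,
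\begin{equation}\label{tiny}
f_n\le\Lambda^{-1}\exp(-|l|^{9/4})(2\rho/\eps^2)^{C\rho}\le C(\eps)\Lambda^{-1}(1+|l|)^{-4}=o(M_l).
\end{equation}
The second inequality holds because $l^2\log|l|=o(|l|^{9/4})$. The last step uses (\ref{M}).

Put $\tau=(nN)^{-1/2}$. Let $\mathcal J$ consist of those $i$ for which the $\tau$-neighbourhood of $\lambda_i$ lies in the window and misses the exceptional intervals. By (\ref{weights}),
\[
\sum_{i\notin\mathcal J}a_{jl}(i)\le C\eps+C\rho(\eta/N+\tau)/b_l\le C\eps+o(1),
\]
with $C$ independent of $\eps$. By (\ref{tiny}), (\ref{leak}), and (\ref{M}),
\[
\sum_{i\in\mathcal J}a_{jl}(i)EI^\circ_i\le o(M_l)+CM_l/(n\tau)=o(M_l).
\]
Apply the Cauchy--Schwarz inequality separately on $\mathcal J$ and its complement. This gives $E(A^\circ_{jl})^2\le(C\eps+o(1))M_l$. By (\ref{transfer}), (\ref{small}), and Markov's inequality,
\[
\Pr(\G_j)\le\Pr\big(S^\circ_{jl}<\sqrt\eps M_l\big)+\Pr\big(3(A^\circ_{jl})^2\ge\sqrt\eps M_l\big)+o(1)\le C\eps^{1/4}+o(1).
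\]
As $\eps$ is arbitrary, this contradicts (a). Hence $\Lambda$ is bounded.

Lemma \ref{analytic}(i) and Montel's theorem now give the limits $G$ and $H$. Since $N\to\infty$, we have $|G(z)|\le C(1+|z|)^{2s}$, and also $\max_{[-1,1]}G=1$. So $G$ is a nonzero polynomial of degree at most $2s$. Finally, (\ref{M}) and Fatou's lemma yield $\int(1+|x|)^{-2}(G/H)(x)\,dx<\infty$. This excludes both $H\equiv0$ and a real pole. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} After multiplying $R$ and $r$ by $(DD')^{-1/2}$, we may assume that the rows of $D$ are orthonormal. Then
\[
\tr\Gamma_j(f)\le\frac{n\ell_j}{2\pi}\int_{\Delta_j}f,\qquad\sum_j\tr\Gamma_j(1)=\nu .
\]

1. We first show that
\begin{equation}\label{point}
\max_j\sup_{f\in\F_n}\Pr\Big(\G_j\text{ holds and }\tilde f_j<(1-\eps)\max_{\Delta_j}f\Big)\to0 .
\end{equation}
Otherwise the probability stays bounded away from zero along a subsequence, for some $j_n$ and $f_n$. Apply Proposition \ref{local}, with $s=0$ in case (a). In both cases $H(0)>0$. So $f_n(\lambda_j+x/N)$ converges uniformly near $x=0$ to the continuous function $\Phi=G/H$, and $\max_{\Delta_j}f_n\to\Phi(0)$. By (\ref{M}), Lemma \ref{lln} applies to $f_n^\circ$ with $\eta=c/N$. Since there are boundedly many heavy cells, it gives $\hat f_j^\circ\to\Phi(0)$ in probability. If $\Phi(0)>0$, the last relation in (\ref{transfer}) yields a contradiction. If $\Phi(0)=0$, the second relation and (\ref{small}) do so. This proves (\ref{point}).

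If $j$ is not heavy, Lemma \ref{design}(ii) gives $\tr\Gamma_j(f)\le4\ell_jEI_j$. Hence $\Pr(L\ell_jI_j<\tr\Gamma_j(f))\le4L^{-1/2}$ by (\ref{small}).

Call $j$ deficient if $\G$ holds and the $j$-th summand of (\ref{omega}) is not $\succeq(1-\eps)\Gamma_j(f)$. We have shown that the probability of this tends to zero, uniformly in $j$ and $f\in\F_n$. Let $\Xi$ be the sum of $\Gamma_j(f)$ over the deficient $j$. The nonnegative numbers $\tr(\Omega(f)^{-1}\Gamma_j(f))$ sum to $\nu$, so $E\tr(\Omega(f)^{-1}\Xi)\to0$ uniformly. On $\G$ we have $\hat\Omega\succeq(1-\eps)(\Omega(f)-\Xi)$. Part 1 follows because $\eps$ is arbitrary.

2. Lemmata \ref{design}(i) and \ref{regular} give $\Pr(\G)\to1$. Moreover,
\[
\|\hat\Omega-\Omega(f_*)\|\le\sum_j\tr\Gamma_j(1)\big(|\tilde f_j-f_*(\lambda_j)|+C\mathbf 1_{\G_j^c}\big)+L\sum_j\ell_jI_j\mathbf 1_{\G_j^c}+o(1).
\]
Multiply by the indicator of $\mathcal E_n$ and take expectations. The first sum contributes $o(1)$ by Lemma \ref{regular}. The second contributes at most $CL\cdot L^{-2}$ by the Cauchy--Schwarz inequality. Since the eigenvalues of $\Omega(f_*)$ are at least $\min f_*$, Part 2 follows.

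3. By Part 1, the size is at most $\Pr(\chi^2_\nu>(1-\eps)t)+o(1)$ for every $\eps$. Part 2 with $f_*=1$ gives the matching lower bound. Hence $C_n(\alpha)\to\chi^2_{\nu,1-\alpha}$. Part 2 also shows that $T/T^{\mathrm{or}}\to1$ in probability, uniformly in $\beta$. The last claim follows because the noncentral $\chi^2_\nu$ densities are uniformly bounded near $\chi^2_{\nu,1-\alpha}$. $\blacksquare$

\section{Appendix: Proofs and auxiliary results for Section \ref{power}}

\begin{lemma}\label{polydesign}
Let Assumption \ref{poly} hold, and put $x=n|\lambda|$. Then
\[
\|\Pi e(\lambda)\|^2\le Cnx^{-2},\qquad|w'e(\lambda)|^2\le Cn\min(x^{2d},x^{-2}),\qquad\|Qe(\lambda)\|^2\le Cn\min(1,x^{2d+2}).
\]
Furthermore, $|w'e(\lambda)|^2\ge cnx^{2d}$ for $x\le c$.
\end{lemma}

\noindent\textbf{Proof:} By equivalence of norms on polynomials of degree $d$ in $t/n$, a unit vector in $\operatorname{span}(X)$ has maximum and total variation at most $Cn^{-1/2}$. Summation by parts gives the bounds involving $x^{-2}$. For the others, expand $e^{\iota\lambda t}$ up to degree $d$. The remainder is at most $x^{d+1}$ in each coordinate. The matrix $Q$ annihilates the polynomial part. The vector $w$ annihilates its terms of degree below $d$, and $|\sum_tw_t(t/n)^d|\asymp\sqrt n$. $\blacksquare$

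\begin{lemma}\label{mimic}
Let $f\in\F(p,q)$ satisfy $f\ge f_*$, and let $\V\sim N(0,\Sigma(f-f_*))$. Put
\[
\mathcal K=\frac{E\|Q\V\|^2}{2\min f_*},\qquad\eta=\Pr\big(|w'\V|<\delta f_*(0)^{1/2}\big).
\]
Then
\[
(1-\eta)\Psi_n(\delta)\le\min\Big\{\alpha+\sqrt{\mathcal K/2},\ 1-\exp\Big(-\frac{\mathcal K+\log2}{1-\alpha}\Big)\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $\U_*\sim N(0,\Sigma(f_*))$ be independent of $\V$. The law $P$ of $\U_*+\V$ belongs to the null hypothesis. The law $\bar P$ of $\U_*+\Pi\V$ is a mixture of laws $P_{\beta,f_*}$. It gives weight $1-\eta$ to the alternatives in the definition of $\Psi_n(\delta)$. It therefore suffices to bound $\bar E\varphi$ for a test $\varphi$ of level $\alpha$.

By conditioning on $\V$ and convexity, the Kullback--Leibler divergence of $P$ from $\bar P$ is at most $\mathcal K$. Pinsker's inequality gives the first bound. The data processing inequality gives $\mathcal K\ge-(1-\alpha)\log(1-\bar E\varphi)-\log2$, which is the second. $\blacksquare$

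\medskip
For $M\ge2$ let $J_M(\lambda)=\sin^2(M\lambda/2)/(M\sin(\lambda/2))^2$. This is a cosine polynomial of degree $M-1$ with values in $[0,1]$. It satisfies $J_M\le C(1+M|\lambda|)^{-2}$ and $1-J_M\ge c\min(1,M|\lambda|)^2$. Also $J_M\ge c$ on $\{|\lambda|\le1/M\}$.

\medskip
\noindent\textbf{Proof of Theorem \ref{finite}:} The sample size is fixed in all limits below.

1. Let $d\ge1$. For small $\omega>0$ and $\theta,\eps>0$, the density
\[
f=f_*\Big(1+\frac\theta{(\cos\lambda-\cos\omega)^2+\eps}\Big)
\]
belongs to $\F(p,q)$. Choose $\theta$ so that $\frac1{2\pi}\int(f-f_*)=\omega^{-2d-1}$. As $\eps\to0$, this mass concentrates at $\pm\omega$. Thus $\Var(w'\V)$ tends to $\omega^{-2d-1}|w'e(\omega)|^2$, and $E\|Q\V\|^2$ tends to $\omega^{-2d-1}\|Qe(\omega)\|^2$. By Lemma \ref{polydesign}, these limits tend to infinity and to zero, respectively, as $\omega\to0$. Lemma \ref{mimic} gives $\Psi_n(\delta)\le\alpha$. For $d=0$, use the denominator $1-\cos\lambda+\eps$ to concentrate an arbitrarily large mass at zero.

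2. Put $M=1+\lfloor p'/\kappa\rfloor$. Lemma \ref{polydesign} and the bounds on $J_M$ give
\[
\mathcal B:=\frac1{2\pi}\int\|Qe(\lambda)\|^2f_*\big((1-J_M)^{-\kappa}-1\big)\,d\lambda\le C(n/p')^{2\kappa}\max f_* .
\]
By Lemma \ref{mimic}, it suffices to find $f\ge f_*$ in $\F(p,q)$ for which $\Var(w'\V)$ is arbitrarily large and $E\|Q\V\|^2$ exceeds $\mathcal B$ by arbitrarily little, if at all. For $d=0$, take $f=f_*/(1-\theta J_M)$ and let $\theta\uparrow1$. For $d\ge1$, take
\[
f(\lambda)=\frac{f_*(\lambda)}{(1-\theta J_M(\lambda-\omega))(1-\theta J_M(\lambda+\omega))},\qquad0\le\theta<1 .
\]
For small $\omega>0$, $\Var(w'\V)$ increases continuously from zero to infinity as $\theta\uparrow1$. Choose $\theta$ so that it equals a prescribed number $v$. For small $\eps$, Lemma \ref{polydesign} gives $\|Qe(\lambda)\|^2\le C(n\eps)^2|w'e(\lambda)|^2$ on $\{|\lambda|\le\eps\}$. These frequencies thus contribute at most $C(n\eps)^2v$ to $E\|Q\V\|^2$. The contribution of the others has upper limit at most $\mathcal B$ as $\omega\to0$. Let first $\omega\to0$, then $\eps\to0$, and then $v\to\infty$. $\blacksquare$

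\medskip
\noindent\textbf{Proof of Theorem \ref{asy}:} Scale so that $f_*(0)=1$, and write $\Sigma_*=\Sigma(f_*)$.

1. By (\ref{bessel}) and Lemma \ref{polydesign}, $\|\Sigma_*w-w\|\to0$. Let $P_0=N(0,\Sigma_*)$, and let $P_1$ be the equal mixture of $N(\pm\delta\Sigma_*w,\Sigma_*)$. In total variation, $P_1$ is within $o(1)$ of the mixture of the alternatives $N(\pm\delta w,\Sigma_*)$. So there are tests $\varphi_n$ of level $\alpha$ over $\F(p_n,q_n)$ with $E_1\varphi_n\ge\Psi_n(\delta)-o(1)$.

The likelihood ratio is $\mathcal L=\cosh(\delta w'y)\exp(-\delta^2w'\Sigma_*w/2)$. The indicator $\varphi^*$ of $\{(w'y)^2>\chi^2_{1,1-\alpha}\}$ is that of $\{\mathcal L>t_n\}$ for a bounded sequence $t_n$. We have $E_0\varphi^*\to\alpha$ and $E_1\varphi^*\to\Po(\delta)$. Therefore
\begin{equation}\label{NP}
0\le E_0\big(|\varphi^*-\varphi_n|\,|\mathcal L-t_n|\big)=E_0\big((\varphi^*-\varphi_n)(\mathcal L-t_n)\big)\le\Po(\delta)-\Psi_n(\delta)+o(1).
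\end{equation}

2. Suppose that $\Psi_n(\delta)\to\Po(\delta)$ along a subsequence. Since $w'y$ is asymptotically standard normal under $P_0$, (\ref{NP}) implies $E_0|\varphi^*-\varphi_n|\to0$. Along a further subsequence, one of
\[
f_*\Big(1+\frac1{2+n^2(1-\cos\lambda)}\Big),\qquad f_*(1+J_M/2),\qquad\frac{f_*}{1-J_M/3},
\]
with $M=\lfloor cn\rfloor$, belongs to $\F(p_n,q_n)$. Call it $f_n$. In each case $f_*\le f_n\le\frac32f_*$ and $n\int(f_n-f_*)^2\le C$. Also $f_n\ge f_*+c$ on $\{|\lambda|\le c/n\}$.

The matrix $\Xi=\Sigma_*^{-1/2}\Sigma(f_n-f_*)\Sigma_*^{-1/2}$ has eigenvalues $\theta_i\in[0,1/2]$, and $\sum\theta_i^2\le C$ by (\ref{bessel}). Hence
\[
E_0(dP_{0,f_n}/dP_0)^2=\prod_i(1-\theta_i^2)^{-1/2}\le C .
\]
It follows that $E_{0,f_n}|\varphi^*-\varphi_n|\to0$. But $\liminf w'\Sigma(f_n)w>1$ by Lemma \ref{polydesign}, so $\liminf E_{0,f_n}\varphi^*>\alpha$. This contradicts the level of $\varphi_n$.

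3. Let $M=\lfloor(q_n-q_*)/(d+2)\rfloor$ and $f=f_*(1+(M/n)^{2d+2}J_M^{d+2})$. Then $f\in\F(p_n,q_n)$ and $M/n\to\infty$. Lemma \ref{polydesign} gives $\Var(w'\V)\ge cM/n$ and $E\|Q\V\|^2\le Cn/M$. Apply Lemma \ref{mimic}. $\blacksquare$

\section{Appendix: Proofs and auxiliary results for Section \ref{trend}}\label{AppC}

By Lemma \ref{polydesign}, $\Hv\subseteq\{|\lambda|<C_0/n\}$ for a constant $C_0\ge\pi$. Put
\[
\bar S=\sum_{1\le j\le n/2}j^{-2}I_j,\qquad\bar T=(w'y)^2/\bar S .
\]
Lemmata \ref{design}(ii) and \ref{polydesign} give, for every $f$,
\begin{equation}\label{Sbar}
E\bar S\ge c\int_{C_0\le|x|\le\pi n}\frac{f(x/n)}{x^2}\,dx,\qquad\Var(w'\U)\le CE\bar S+C\int_{|x|\le C_0}x^{2d}f(x/n)\,dx .
\end{equation}
By (\ref{small}) and Markov's inequality, under the null hypothesis
\begin{equation}\label{tight}
\Var(w'\U)\le C_1E\bar S\quad\text{implies}\quad\Pr(\bar T>t)\le(2+C_1)t^{-1/3}.
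\end{equation}
Under a regular $f_*$, both $E\bar S$ and $\Var(w'\U)$ are bounded. Consider a test that rejects when $\bar T$ exceeds a fixed $t$ and a further event occurs which depends only on $Qy$. If that event has probability tending to one under $f_*$, and the test eventually has level $\alpha$, then the test attains the standard rate.

\begin{lemma}\label{zero}
Consider a subsequence as in Proposition \ref{local} with $j=0$, under the null hypothesis. Let $2\mu$ be the order of the zero of $H$ at the origin, so that $\mu\le s$ in case (a).
\begin{enumerate}
\item[(i)] If $\mu=0$, or if $g_n$ is proportional to $1-\cos\lambda$, then $\limsup\Pr(T_0>t)\le\Pr(\chi^2_1>t)$ for every $t>0$.
\item[(ii)] In case (a), if $\mu<\kappa$, then eventually $\Var(w'\U)\le C_1E\bar S$, where $C_1$ depends only on $d$ and $s$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} In both parts $\mu\le1$. By Hurwitz's theorem, exactly $2\mu$ zeros of $h_n(z/N)$ tend to the origin. They are not real, and they are invariant under conjugation and under $z\mapsto-z$. Thus
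\[
h_n(x/N)=(x^2+\theta_n^2)^\mu H_n(x),
\]
where $\theta_n\to0$ and $H_n$ converges uniformly near zero to a positive continuous function.

(i) Near zero, $f_n(x/N)=\Phi_n(x)(x^2/(x^2+\theta_n^2))^\mu$, where $\Phi_n$ converges uniformly to a continuous $\Phi$. By Lemma \ref{polydesign} and (\ref{M}), the frequencies $|\lambda|>c/N$ contribute $O(N/n)$ to $\Var(w'\U)$. The probability density $|w'e(\lambda)|^2/2\pi$ has mass at most $C/v$ outside $\{|\lambda|\le v/n\}$. Hence $\limsup\Var(w'\U)\le\Phi(0)$.

The variance tends to zero if $\Phi(0)=0$, or if $\mu=1$ and $n\theta_n/N\to\infty$. In that case $T_0\to0$ in probability, by (\ref{transfer}) and (\ref{small}). Passing to a subsequence, we are left with the case where $\Phi(0)>0$ and either $\mu=0$ or $n\theta_n/N$ is bounded. Then the mean of $f_n^\circ$ over $\{|\lambda|\le\lambda_m\}$ tends to $\Phi(0)$. Lemma \ref{lln} and (\ref{transfer}) give $\tilde f_0\ge\Phi(0)-o_P(1)$ on $\G_0$, and the claim follows.

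(ii) Put $\vartheta=n\theta_n/N$. On $\{|x|\le2C_0\}$, $f_n(x/n)$ is proportional to $(1+o(1))g_n(x/n)(x^2+\vartheta^2)^{-\mu}$. The function $x^2/(x^2+\vartheta^2)$ increases in $|x|$. Moreover,
\[
\max_{|x|\le C_0}g_n(x/n)\le C\int_{C_0}^{2C_0}g_n(x/n)\,dx .
\]
[Interpolate at $2s+1$ equidistant nodes in $[C_0,2C_0]$ and average over translations of the nodes.] Since $\mu\le d$, the last integral in (\ref{Sbar}) is at most $C\int_{C_0}^{2C_0}f_n(x/n)\,dx\le CE\bar S$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{growing}:} Necessity in Part 1 follows from Part 2 of Theorem \ref{asy}, applied along a subsequence. Necessity in Part 2 follows in the same way from Theorem \ref{finite} and Part 3 of Theorem \ref{asy}.

For sufficiency in Part 1, choose $N\ge p_n+q_n$. Apply Theorem \ref{main}, together with $w'\Sigma(f_*)w\to f_*(0)$ and Part 1 of Theorem \ref{asy}.

For sufficiency in Part 2, we treat the indices with $q_n<\kappa$ and those with $p_n<\kappa$ separately. If $q_n<\kappa$, choose $N\ge p_n$ and reject on $\G_0\cap\{\bar T>t\}$. Every sequence of null distributions has a subsequence along which either $\Pr(\G_0)\to0$ or Lemma \ref{zero}(ii) applies with $s=\kappa-1$. By (\ref{tight}), the test eventually has level $\alpha$ if $t$ is a large enough constant. By Lemma \ref{regular} it attains the standard rate.

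If $p_n<\kappa$ and $q_n\le K_0n$, reject on $\{\bar T>t\}$. For $f=g/h$ in the model, apply Lemma \ref{analytic} with $n$ in place of $N$, $\omega=0$, $\psi_1=g$, and $\psi_2=h$. Take $\rho=2C_0$, and take $\eta$ so small that the exceptional intervals have total length at most $C_0$. The lower bound in (ii) then holds on a set of measure at least $C_0$ outside $[-C_0,C_0]$. By (\ref{Sbar}),
\[
E\bar S\ge c\Lambda\exp(|x^*|^{3/4})(1+|x^*|)^{-2}\ge c\Lambda .
\]
On $\{|x|\le C_0\}$ we have $g(x/n)\le C\Lambda$ by (i). There we also have $h(x/n)\ge cx^{2\kappa-2}$. Indeed, $h$ is constant if $\kappa=1$, and is a nonnegative combination of $1-\cos\lambda$ and $1+\cos\lambda$ if $\kappa=2$. Since $d\ge\kappa-1$, (\ref{Sbar}) gives $\Var(w'\U)\le CE\bar S$. Now apply (\ref{tight}). $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{fixed}:} The upper bounds follow from Theorems \ref{finite} and \ref{asy}. It remains to construct tests when $u<\kappa$. We shall find events $\mathcal D_n$, depending only on $Qy$, with two properties:
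\begin{itemize}
\item[(D1)] $\Pr(\mathcal D_n)\to1$ under $f_*$.
\item[(D2)] $\Pr(\G_0\cap\mathcal D_n)\to0$ along every sequence $f_n\in\F(p,q)$ as in Proposition \ref{local}(a) with $j=0$ and $\mu>u$.
\end{itemize}
This suffices. If $u=0$, Lemma \ref{zero}(i) and (D2) show that the size-controlling critical values of $T_0\mathbf 1_{\mathcal D_n}$ have upper limit at most $\chi^2_{1,1-\alpha}$. Lemma \ref{regular} and (D1) then give efficiency. If $u=1<\kappa$, reject on $\G_0\cap\mathcal D_n\cap\{\bar T>t\}$, and use Lemma \ref{zero}(ii) and (\ref{tight}).

Since $G/H$ has no real pole, Hurwitz's theorem shows that $g_n$ and $h_n$ each have at least $2\mu$ complex zeros tending to the origin. In particular $\mu\le\min(p,q)$. If $u=\min(p,q)$, we may thus take $\mathcal D_n=\mathbb R^n$. Otherwise put $\bar I=\|Qy\|^2/n$ and
\[
Z=\inf_{g,h}\frac1n\sum_j\min\big\{1,\ |h(\lambda_j)\hat f_j/\bar I-g(\lambda_j)|\big\}.
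\]
Here $g$ and $h$ range over the cosine polynomials of degrees at most $q-u-1$ and $p-u-1$ with $\max|h|=1$. We take $\mathcal D_n=\{Z>\eps\}$ for a small fixed $\eps>0$.

Under $f_*$, $\bar I$ converges in probability to $\sigma_*^2=\frac1{2\pi}\int f_*$. By Lemma \ref{regular}, $Z$ differs by $o_P(1)$ from the infimum obtained on replacing $\hat f_j/\bar I$ by $f_*(\lambda_j)/\sigma_*^2$. Suppose that this infimum tends to zero along a subsequence. The nearly minimizing polynomials $g$ must remain bounded, since otherwise the average would tend to one along a further subsequence. Passing to limits gives an admissible pair with $hf_*=\sigma_*^2g$. After cancelling common factors we obtain $f_*\in\F(p-u-1,q-u-1)$, contrary to the definition of $u$. This proves (D1) for small $\eps$.

For (D2), note that $Z$ is scale invariant. Renormalize so that $f_n=\sigma_n^2g_n/h_n$ with $\max g_n=\max h_n=1$ and $E\bar I^\circ=1$. Then $\sigma_n^2$ is bounded, because $f_n\ge\sigma_n^2g_n$. Along a subsequence, $(\sigma_n^2,g_n,h_n)\to(\sigma^2,\bar g,\bar h)$. Both $\bar g$ and $\bar h$ vanish to order at least $2\mu\ge2u+2$ at zero. So $\bar g/\bar h=g/h$ for an admissible pair $(g,h)$. Lemma \ref{lln} with fixed $\eta$ shows that
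\[
E\big|\hat f^\circ_j-\sigma^2(g/h)(\lambda_j)\big|\to0,
\]
uniformly over $\lambda_j$ bounded away from the finitely many zeros of $\bar h$.

On $\G_0\cap\{\|\xi\|^2\le LB\}$ we have $\|\xi\|^2\le L^2S_{00}\le CL^{-2}n\bar I$. By Parseval's identity, $n^{-1}\sum_j|\hat f_j-\hat f_j^\circ|\le C\bar I/L$ and $\bar I\ge\bar I^\circ/2$ on this event. Also $1/\bar I^\circ=O_P(1)$ by (\ref{small}). Inserting the pair $(\sigma^2g/\bar I,h)$ into the definition of $Z$ shows that $Z\mathbf 1_{\G_0}\to0$ in probability. This proves (D2). $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{both}:} Let $f_n\in\F_n$. The differenced errors have spectral density $f_n^\nabla=2(1-\cos\lambda)f_n$. After passing to a subsequence, there are two cases.

Suppose first that $f_n\in\F(N,0)$ and $\Pr(\G_0)\to0$. Then $T_0=0$ with probability tending to one. Either the same holds for $T_1$ along a subsequence, or Lemma \ref{zero}(i) applies to $f_n^\nabla\in\F(N,1)$. In both situations $\limsup\Pr(T_{\max}>t)\le\Pr(\chi^2_1>t)$.

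In the other case, Proposition \ref{local} applies to $f_n$ with $\mu=0$, and Lemma \ref{zero}(i) bounds $\Pr(T_0>t)$. We show that $T_1\to0$ in probability. The constants may now depend on the sequence. We have $f_n\le C$ on $\{|\lambda|\le c/N\}$, and $\int K_{00}f_n^\circ\ge c$ by (\ref{M}). Hence $\int_{|\lambda|>\eps/N}K_{00}f_n\ge c$ for some $\eps>0$. Let $M_0^\nabla$ be the quantity $M_0$ for the differenced model. By (\ref{M}), $M_0^\nabla\ge cN^{-2}$. Lemma \ref{polydesign} and (\ref{M}) now give
\[
\Var(w_\nabla'\nabla\U)\le C\int\frac{f_n^\nabla(\lambda)}{n|\lambda|^2}\,d\lambda\le\frac C{nN}+C\frac NnM_0^\nabla=o(M_0^\nabla).
\]
By (\ref{transfer}) and (\ref{small}), $T_1\to0$ in probability.

This proves the upper bound on the size, and white noise gives the lower bound. Hence $C_n(\alpha)\to\chi^2_{1,1-\alpha}$. The power claims follow from Lemma \ref{regular}, applied to the levels and to the differences, respectively.

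Finally, let $f\in\F(N-1,0)$. For $\theta\in(0,1)$, the density $f/|1-\theta e^{\iota\lambda}|^2$ belongs to $\F(N,0)$. As $\theta\uparrow1$, the law of the corresponding differenced errors converges in total variation to the stationary Gaussian law with spectral density $f$. Since $T_{\max}$ is a function of $\nabla y$, the level carries over to this limit. $\blacksquare$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Berk, K. N. (1974). Consistent autoregressive spectral estimates. \emph{Annals of Statistics} 2, 489--502.

Bunzel, H. and Vogelsang, T. J. (2005). Powerful trend function tests that are robust to strong serial correlation, with an application to the Prebisch--Singer hypothesis. \emph{Journal of Business \& Economic Statistics} 23, 381--394.

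Canjels, E. and Watson, M. W. (1997). Estimating deterministic trends in the presence of serially correlated errors. \emph{Review of Economics and Statistics} 79, 184--200.

Dou, L. (2024). Optimal HAR inference. \emph{Quantitative Economics} 15, 1107--1149.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. \emph{Econometrica} 58, 475--494.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.

Dufour, J.-M. and Neifar, M. (2004). M\'ethodes d'inf\'erence exactes pour un mod\`ele de r\'egression avec erreurs AR(2) gaussiennes. \emph{L'Actualit\'e \'economique} 80, 593--618.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? \emph{Bulletin of the American Mathematical Society} 32, 1--37.

Elliott, G. (2020). Testing for a trend with persistent errors. \emph{Journal of Econometrics} 219, 314--328.

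Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2007). A simple, robust and powerful test of the trend hypothesis. \emph{Journal of Econometrics} 141, 1302--1330.

Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

Levin, B. Ja. (1964). \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society.

Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.

M\"uller, U. K. (2014). HAC corrections for strongly autocorrelated time series. \emph{Journal of Business \& Economic Statistics} 32, 311--322.

Perron, P. and Yabu, T. (2009). Estimating deterministic trends with an integrated or stationary noise component. \emph{Journal of Econometrics} 151, 56--69.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

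P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.

P\"otscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. \emph{Electronic Journal of Statistics} 13, 3893--3942.

Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.

Vogelsang, T. J. (1998). Trend function hypothesis testing in the presence of serial correlation. \emph{Econometrica} 66, 123--148.
\par}

\end{document}
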